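# Rounds versus Messages in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model of differential privacy, parties publish messages through a channel that hides who sent what. Beimel, Haitner, Nissim, and Stemmer [TCC 2020] found two uses for a second round. With many messages and an honest majority, two rounds suffice for every computation. With one message per party, two rounds suffice for revealing an element common to all parties, however large the domain, and one round does not. We ask what further rounds can do when the number of messages may not grow with the domain. Message length is unrestricted.

We first show that every additional round helps. The depth-$k$ version of the common element problem needs exactly $2k$ rounds, of which $k$ must be shuffles, and we determine all orderings of shuffle rounds and public rounds that solve it. The lower bound needs privacy only against the analyzer. For constant $k$, $n$ parties, and $d$-bit elements with $n\log n\ll d\le n^{2-\Omega(1)}$, the optimal message complexity is $\Theta(d/(n\log n))$ for every number of rounds from $k$ to $2k-1$. At $2k$ rounds it is $1$.

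We then show that on i.i.d. inputs, revealing common elements is all that a shuffle with few messages adds to the local model. Protocols with constant message complexity and a constant number $s$ of shuffles are polynomially equivalent to statistical query algorithms that may also ask $s$ batches of histogram queries over arbitrarily large ranges. The equivalence preserves $s$ exactly and has no dependence on the domain size.

**Keywords:** Shuffle model, differential privacy, round complexity, statistical queries

## 1 Introduction

The shuffle model [IKOS06, BEM+17, CSU+19, EFM+19] replaces the trusted curator of differential privacy with an anonymous channel. When the number of messages is unlimited, little interaction is needed. Beimel et al. [BHNS20] showed that with an honest majority every finite functionality can be computed in two rounds, only the first of which uses the shuffle. Bitansky et al. [BEGI25] showed that one round is enough if privacy is required only against the analyzer.

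In these constructions the number of messages grows with the length of the inputs. A different phenomenon appears in [BHNS20] for the *common element problem*, where the analyzer must output $x$ whenever all parties hold $x$. Over a large domain it has no one-round protocol with few messages. Yet it has a two-round protocol with one message per party: the parties test in public that their hashed inputs agree, and then send the element itself through the shuffle. Thus, once there is interaction, a single anonymous message can carry an unbounded amount of information about its sender's input.

This leads to two questions about protocols with few messages. Does their power stop growing after the second round? And is testing and then revealing a common element one trick among many, or the only one?

### 1.1 Our results

Throughout, $n$ is the number of parties, $r$ is the number of rounds, $s$ is the number of rounds that use the shuffle, and $\ell$ is the number of messages a party sends in each of them.

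**An exact round hierarchy.** In the *depth-$k$ common element problem*, the parties form $k$ layers and each holds a function on $d$-bit strings. The functions of layer $j$ all map $z_{j-1}$ to the same value $z_j$, and the goal is to find $z_k$. Depths 1 and 2 are the common element and nested common element problems of [BHNS20].

In Section 4 we prove a dichotomy. Suppose the rounds contain $k$ disjoint pairs of consecutive rounds, each ending in a shuffle. Then $\ell=1$ suffices for every $d$. Otherwise, for $\varepsilon=O(1)$ and $\delta\le 1/(100n)$, every protocol satisfies
$$s\ell+1=\Omega\!\left(\frac{d}{n\log n}\right),$$
however many public rounds it has. So with few messages the problem needs exactly $2k$ rounds and exactly $k$ shuffles. Finding one bit of $z_k$ needs exactly $2k-1$ rounds. Hence $r+1$ rounds are stronger than $r$ rounds for every $r$. The hard inputs are only $2d$ bits long.

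**The price of saving a round.** For constant $k$ and $n\log n\ll d\le n^{2-\Omega(1)}$, a $k$-round protocol matches the lower bound up to a constant factor. Adding rounds $k+1,\dots,2k-1$ therefore saves at most a constant factor in messages, while round $2k$ brings their number down to one. We also show that our single-message protocol tolerates coalitions of optimal size, up to a constant factor.

**Completeness of the common element problem.** A *histogram query* is a function $g$ with an arbitrary finite range. Its answer approximates $\Pr_{x\sim D}[g(x)=y]$ for all $y$ at once, and so names the common values of $g$.

In Section 5 we simulate any private protocol on i.i.d. inputs, using one batch of statistical queries for each public round and one batch of histogram queries for each shuffle. The number of queries and their inverse tolerance are polynomial in $n^{s\ell+1}$ and $r$. Conversely, a batch of histogram queries can be answered with one public round and one shuffle. It follows that every constant-round, constant-message protocol for a statistical task can be replaced by one that uses its shuffles only to reveal common elements. The new protocol has message complexity 1, the same number of shuffles, and polynomially more parties. The simulation is information theoretic, and we do not bound its running time.

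**Techniques.** The factor 2 in the hierarchy is due to privacy, since without privacy $k$ rounds and one message suffice. We show that a party reveals a bounded amount about its input in two situations: when that input is independent of the others, and when the round is public. We then show that through the round in which $z_{j-1}$ is revealed, the inputs of layer $j$ look independent. Layer $j$ must spend a round discovering that they are not, and must then wait for a shuffle. For the simulation we use the same two bounds, with correlated sampling, to turn each party's next message into a frequent value of a function of one sample.

### 1.2 Other related work

The closest work is that of Chen et al. [CGKM21]. They proved that in a one-round protocol the messages of a party are dominated, up to a factor $e^\varepsilon(en)^\ell$, by a distribution that does not depend on its input. They deduced a statistical query simulation of one-round protocols, and left lower bounds for interactive protocols open. Their lemma essentially gives the one-round case of our Theorem 4.3, and Section 3 uses their idea of counting the ways to assign messages to a party. Domination itself fails from the second round on, as the protocol of [BHNS20] shows. The lower bounds of [GGK+21, BCJM21, CU21, NY21] are also for one round. Asi et al. [AFN+26] allow adaptivity, for algorithms that access the data only through noisy sums.

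Kasiviswanathan et al. [KLN+11] characterized the local model by statistical queries [Kea98]. Balcer and Cheu [BC20] computed histograms in the shuffle model with error independent of the domain size, using a number of messages linear in it. As noted in [CU21], this rules out the same characterization for the shuffle model. Our result says that with few messages, histograms are the only obstacle.

Joseph et al. [JMR20] used pointer chasing [NW93] to separate rounds in the local model. When all parties of a layer hold the same table, the shuffle can reveal the whole table [BC20]. Our hard inputs therefore agree at a single point. That approximate privacy limits information for independent inputs, but not for correlated ones, is known from the central model [RRST16]. Our sampling method is the Poisson functional representation of [LE18]. Correlated sampling was used to derive replicability from privacy in [BGH+23].

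## 2 Preliminaries

The standard tools that we cite are stated in Appendix A.

### 2.1 The communication model

We use the model of [BHNS20]. There are $n\ge2$ semi-honest parties $P_1,\dots,P_n$ with inputs in a finite set $\mathcal X$, and an analyzer that has no input and sends nothing. Messages come from a finite set of any size, which contains $\bot$. The parties have private coins and share a public random string $w$. For ease of notation, $w$ takes finitely many values.

A protocol has a fixed *schedule* $\sigma\in\{\mathrm{pub},\mathrm{sh}\}^r$.

- In a *public round*, each party publishes one message under its name.
- In a *shuffle round*, each party sends $\ell$ messages, and the multiset of all $n\ell$ messages is published.

We call $\ell$ the *message complexity*, and the number $s$ of shuffle rounds the *shuffle complexity*. A shuffle round can serve as a public round, since parties can attach their names. The *view* $V_{\le j}$ consists of $w$ and everything published in the first $j$ rounds. The output is a randomized function of $V_{\le r}$.

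Two distributions are *$(\varepsilon,\delta)$-close* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 2.1.** A protocol is *$(\varepsilon,\delta)$-private against coalitions of size $t$* if the following holds for every set $\mathcal C$ of at most $t$ parties and every $P_i\notin\mathcal C$. On any two input vectors that differ only in entry $i$, the joint distributions of $V_{\le r}$ and the inputs and coins of $\mathcal C$ are $(\varepsilon,\delta)$-close. For $t=0$ we say that it is *private against the analyzer*.

### 2.2 Labeled transcripts

The *move* of a party in a round is the message, or multiset of messages, that it sends. The *history* $\tau_i^j$ lists the first $j$ moves of $P_i$. The *labeled transcript* is $T_{\le j}=(w,\tau_1^j,\dots,\tau_n^j)$, and it determines $V_{\le j}$. Since $\binom{n\ell}{\ell}\le(en)^\ell$, the number of histories of $P_i$ consistent with a given view is at most
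$$K=(en)^{s\ell}.$$

Let $p_i(a\mid x,\tau)$ be the probability that $P_i$, with input $x$ and history $\tau$, next makes the move $a$. It also depends on the view so far, which we leave implicit. If $\tau$ is impossible for $x$, we fix this distribution arbitrarily. Taking products defines $p_i(\mu\mid x,\tau)$ for a sequence of moves $\mu$, and $p_i(\tau\mid x)$ for a whole history. As for protocols over a public channel (see, e.g., [BNO08]), independence of the private coins gives
$$\Pr[T_{\le j}\mid x_1,\dots,x_n]=\Pr[w]\cdot\prod_{i=1}^n p_i(\tau_i^j\mid x_i).\tag{1}$$

For a distribution $D$ on $\mathcal X$, put
$$p_i(\tau\mid D)=\mathbb E_{x\sim D}\,p_i(\tau\mid x),\qquad \Lambda_{i,j}(x)=\frac{p_i(\tau_i^j\mid x)}{p_i(\tau_i^j\mid D)}.$$
The function $\Lambda_{i,j}$ is determined by $V_{\le j-1}$ and $\tau_i^j$. Suppose the input $X_i\sim D$ of $P_i$ is independent of everything else chosen before the execution. By (1), it remains so given $T_{\le j}$, and its conditional distribution is $D(x)\Lambda_{i,j}(x)$.

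## 3 Two Bounds on the Moves of a Single Party

In this section the protocol is $(\varepsilon,\delta)$-private against the analyzer. For a parameter $\eta\in(0,1)$ we write, here and later,
$$C=\frac{2e^\varepsilon K^2}{\eta},\qquad \zeta=2\delta+\eta.$$

The first bound allows any schedule but needs an independent input.

**Lemma 3.1.** Let $X_i\sim D$ be independent of the other inputs, which may be correlated among themselves. For every $j$,
$$\Pr[\Lambda_{i,j}(X_i)>C]\le\zeta\qquad\text{and}\qquad\Pr[\Lambda_{i,j}(X_i)<\eta]\le\eta.$$

*Proof.* Write $V=V_{\le j}$ and $\tau=\tau_i^j$. By (1), $\Pr[V,\tau\mid X_i=x]$ equals $p_i(\tau\mid x)$ times a factor that does not depend on $x$. Hence
$$\Lambda_{i,j}(x)=\frac{\Pr[V,\tau\mid x]}{\Pr[V,\tau]}\le\frac{\Pr[V\mid x]}{\Pr[V]}\cdot\frac1{\Pr[\tau\mid V]}.$$

Let $E_x$ be the set of views with $\Pr[V\mid x]>2e^\varepsilon\Pr[V]$. Average the privacy inequality over the other inputs and over a replacement $x'\sim D$ for $x$. This gives
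$$\Pr[E_x\mid x]\le e^\varepsilon\Pr[E_x]+\delta\le\tfrac12\Pr[E_x\mid x]+\delta.$$
So the first factor exceeds $2e^\varepsilon$ with probability at most $2\delta$. Given $V$ there are at most $K$ possible histories, so the second factor exceeds $K/\eta$ with probability at most $\eta$. This proves the first bound.

The second bound holds because $X_i$ has conditional distribution $D(x)\Lambda_{i,j}(x)$. ∎

The next bound allows any inputs but needs public rounds. Suppose rounds $j+1,\dots,j'$ are public, and let $\mu_i$ be the moves of $P_i$ in them. Fix a default input $x_0$, and let $\mathrm{Con}_i$ be the set of histories of $P_i$ consistent with $V_{\le j}$. Define
$$Q_i(\mu_i)=\frac1{|\mathrm{Con}_i|}\sum_{\tau\in\mathrm{Con}_i}p_i(\mu_i\mid x_0,\tau).$$
This describes a way of playing these rounds without an input: pick a random consistent history and continue from it with input $x_0$.

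**Lemma 3.2.** For every input vector $\boldsymbol x$,
$$\Pr\big[p_i(\mu_i\mid x_i,\tau_i^j)>C\cdot Q_i(\mu_i)\big]\le\zeta.$$

*Proof.* Let $E$ be the event that $p_i(\mu_i\mid x_i,\tau)>CQ_i(\mu_i)$ for some $\tau\in\mathrm{Con}_i$. It contains the event in the statement. Since the rounds are public, $E$ is determined by the view.

Replace the input of $P_i$ with $x_0$, keeping the set $E$ fixed, and condition on $T_{\le j}$. For $\mu=(\mu_1,\dots,\mu_n)$, let $G(\mu)=\prod_{i'\ne i}p_{i'}(\mu_{i'}\mid x_{i'},\tau_{i'}^j)$. The probability of $\mu$ is
$$p_i(\mu_i\mid x_0,\tau_i^j)\,G(\mu)\le K\,Q_i(\mu_i)\,G(\mu).$$
For each $\tau$ we have $\sum_\mu p_i(\mu_i\mid x_i,\tau)G(\mu)=1$, because the terms are the probabilities of the outcomes when $P_i$ continues from $(x_i,\tau)$. So $E$ has probability at most
$$\sum_{\tau\in\mathrm{Con}_i}\sum_\mu\frac KC\,p_i(\mu_i\mid x_i,\tau)\,G(\mu)\le\frac{K^2}C.$$
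By privacy, its probability on $\boldsymbol x$ is at most $e^\varepsilon K^2/C+\delta\le\zeta$. ∎

## 4 The Depth-$k$ Common Element Problem

We identify $\{0,1\}^d$ with the field $\mathbb F$ of size $N=2^d$.

**Definition 4.1 (The depth-$k$ common element problem).** The parties are divided into known layers $L_1,\dots,L_k$, and $P_i$ holds a function $f_i:\mathbb F\to\mathbb F$. Let $z_0=0$. If there are $z_1,\dots,z_k$ with $f_i(z_{j-1})=z_j$ for all $j$ and all $i\in L_j$, the analyzer must output $z_k$ with probability at least $3/4$. On other inputs any output is allowed. In the *Boolean version*, only the first bit of $z_k$ is required.

**Definition 4.2.** For a schedule $\sigma$, let $b_0=0$, and let $b_j$ be the first shuffle round whose index is at least $b_{j-1}+2$. The *depth* $\kappa(\sigma)$ is the largest $j$ for which $b_j$ exists. We write $\sigma^-$ for $\sigma$ without its last round.

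Note that $\kappa(\sigma)\le\min\{s,r/2\}$. The next two theorems show that the depth decides whether few messages suffice.

**Theorem 4.3.** Suppose every layer has at most $m$ parties. Let $\Pi$ be a protocol with schedule $\sigma$ that is $(\varepsilon,\delta)$-private against the analyzer, where $\delta\le1/(100n)$. Suppose that $\Pi$ solves the depth-$k$ problem and $\kappa(\sigma)<k$, or that it solves the Boolean version and $\kappa(\sigma^-)<k-1$. Then
$$d=O\big(m\cdot((s\ell+1)\log n+\varepsilon)\big).$$
This holds even if all inputs are affine functions.

**Theorem 4.4.** There is a constant $c$ for which the following holds. Let $\varepsilon\in(0,1]$ and $0<\delta\le1/(4k)$, and let every layer have $m\ge c\,(t+\varepsilon^{-2}\log(m/\delta))$ parties. If $\kappa(\sigma)\ge k$, then for every $d$ the depth-$k$ problem has a protocol with schedule $\sigma$ and message complexity 1 that is $(\varepsilon,\delta)$-private against coalitions of size $t$. For the Boolean version, $\kappa(\sigma^-)\ge k-1$ suffices.

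For example, a public round followed by a shuffle solves the common element problem with one message. A shuffle followed by any number of public rounds cannot solve it with few messages, although with many messages that order computes everything [BHNS20].

Two further theorems address the tightness of the message bound and of the coalition size.

**Theorem 4.5.** Fix $k$, $\varepsilon\in(0,1]$, and $\xi\in(0,1)$. Let $n$ be large enough, let the layers have equal size, and let $d\le n^{2-\xi}$ and $1\le\log(1/\delta)\le n^{\xi/10}$. The depth-$k$ problem has a $k$-round protocol with message complexity $O(1+d/(n\log n))$ that is $(\varepsilon,\delta)$-private against the analyzer.

**Theorem 4.6.** Let $|L_1|=m$ and $\delta\le1/(100nr)$. If a protocol for the depth-$k$ problem, with any schedule, is $(\varepsilon,\delta)$-private against coalitions of size $m-1$, then
$$d=O\big(mr\cdot(s\ell\log n+\log(nr)+\varepsilon)\big).$$

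### 4.1 An impossibility result for shallow schedules

Let $z\in\mathbb F$ and $T$ be jointly distributed. We say that $z$ is *$(B,\beta)$-hidden given $T$* if there is a distribution $\rho$ such that every $[0,1]$-valued function $\Phi$ satisfies
$$\mathbb E\,\Phi(z,T)\le\beta+B\cdot\mathbb E\,\Phi(u,T'),$$
where $u\in\mathbb F$ is uniform and $T'\sim\rho$ is independent of $u$. In this case $z$ cannot be guessed from $T$ with probability above $\beta+B/N$.

Let $U$ be the uniform distribution on affine functions $\mathbb F\to\mathbb F$, and let $U_{u,v}$ be $U$ conditioned on $f(u)=v$. We need a standard consequence of pairwise independence.

**Lemma 4.7.** Let $\lambda$ map affine functions to $[0,C]$, with mean $\bar\lambda\le1$ under $U$. Let $\phi(u,v)=\mathbb E_{f\sim U_{u,v}}\lambda(f)$. For independent uniform $u,v$,
$$\mathbb E\,|\phi(u,v)-\bar\lambda|\le\sqrt{C/N}.$$

*Proof.* For each $u$, consider the subspace of $L^2(U)$ consisting of mean-zero functions of $f(u)$. By pairwise independence, these $N$ subspaces are mutually orthogonal. The projection of $\lambda$ onto the subspace for $u$ is $f\mapsto\phi(u,f(u))-\bar\lambda$. Bessel's inequality gives $\sum_u\mathbb E_v(\phi(u,v)-\bar\lambda)^2\le\mathbb E\lambda^2\le C$. Divide by $N$ and apply Cauchy–Schwarz. ∎

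*Proof of Theorem 4.3.* Append shuffle rounds in which everyone sends only $\bot$, until $b_1,\dots,b_k$ all exist. This affects neither privacy nor the bound $K$ on consistent histories. The original protocol ends by round $b_k-1$, and in the Boolean case by round $b_{k-1}$. Set $\eta=1/(100n)$ and $B=C^{2m}$.

Choose $z_1,\dots,z_k$ independently and uniformly. For $0\le j\le k$, define an input distribution $\mathcal H_j$ in which the inputs are independent given these values:

- a party in a layer $j'\le j$ draws its input from $U_{z_{j'-1},z_{j'}}$;
- every other party draws its input from $U$.

All ratios $\Lambda$ below are taken with respect to $U$. Let $A_j$ be the event that $\Lambda_{i,b_{j-1}+1}(f_i)\le C$ for every $i\in L_j$. The proof alternates between two claims. The first says that if $A_j$ is likely, then $z_j$ stays hidden before round $b_j$.

**Claim 4.8.** If $\Pr_{\mathcal H_j}[A_j]\ge1-\beta'$, then under $\mathcal H_j$ the value $z_j$ is $(B,\beta'+|L_j|\zeta)$-hidden given $T_{\le b_j-1}$.

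*Proof.* Let $b=b_{j-1}$. Rounds $b+2,\dots,b_j-1$, if there are any, are public. Apply Lemma 3.2 to them. Except with probability $\beta'+|L_j|\zeta$, every $i\in L_j$ satisfies
$$p_i(\tau_i^{b_j-1}\mid f_i)\le C^2\cdot p_i(\tau_i^{b+1}\mid U)\,Q_i(\mu_i).\tag{2}$$

Consider a modified experiment in which inputs are drawn from $\mathcal H_j$, but the parties of $L_j$ ignore theirs. Each plays the first $b+1$ rounds with a fresh input from $U$ and then follows $Q_i$. By (1), an outcome satisfying (2) is at most $B$ times as likely in the real experiment as in the modified one.

Under $\mathcal H_j$, only the inputs of $L_j$ depend on $z_j$. In the modified experiment, $z_j$ is therefore uniform and independent of the transcript. Take $\rho$ to be the distribution of that transcript. ∎

The second claim says that if $z_{j-1}$ was hidden before round $b_{j-1}$, then layer $j$ is still constrained in round $b_{j-1}+1$.

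**Claim 4.9.** Let $j\ge2$ and $b=b_{j-1}$. Suppose that under $\mathcal H_{j-1}$ the value $z_{j-1}$ is $(B,\beta)$-hidden given $T_{\le b-1}$. Put
$$\beta'=\beta+|L_j|\big(2\zeta+B\sqrt{C/N}\big).$$
Then $\Pr_{\mathcal H_j}[A_j]\ge1-\beta'$. Moreover, the distributions of $(z_j,T_{\le b})$ under $\mathcal H_{j-1}$ and $\mathcal H_j$ have statistical distance at most $\beta'$.

*Proof.* Write $u=z_{j-1}$ and $v=z_j$. Given $T_{\le b}$, let $\mathrm{bad}_i(f)$ be the probability that the next move of $P_i$, on input $f$, makes $\Lambda_{i,b+1}(f)>C$. For $i\in L_j$, put
$$g_i=\mathbb E_{f\sim U_{u,v}}\big[\Lambda_{i,b}(f)\,(1-\mathrm{bad}_i(f))\big].$$
The two input distributions differ only in layer $j$, so (1) gives
$$\Pr_{\mathcal H_j}[u,v,T_{\le b},A_j]=\Pr_{\mathcal H_{j-1}}[u,v,T_{\le b}]\cdot\prod_{i\in L_j}g_i.$$
Both conclusions thus follow if $\mathbb E\,(1-\prod_ig_i)_+\le\beta'$, where $(y)_+=\max\{y,0\}$. This expectation and the ones below are under $\mathcal H_{j-1}$. There the inputs of $L_j$ are independent of everything else, and $v$ is uniform and independent of $(u,T_{\le b})$.

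Let $\lambda_i(f)=\Lambda_{i,b}(f)\cdot\mathbf 1[\Lambda_{i,b}(f)\le C]$, and define $\bar\lambda_i$ and $\phi_i$ as in Lemma 4.7. Let
$$\psi_i=\mathbb E_{f\sim U_{u,v}}\big[\Lambda_{i,b}(f)\,\mathrm{bad}_i(f)\big].$$
Then $g_i\ge\phi_i(u,v)-\psi_i$. Since the $g_i$ are nonnegative, $(1-\prod_ig_i)_+\le\min\{1,\sum_i(1-g_i)_+\}$. Hence
$$\Big(1-\prod_ig_i\Big)_+\le\sum_i(1-\bar\lambda_i)+\sum_i\psi_i+\min\Big\{1,\sum_i|\phi_i(u,v)-\bar\lambda_i|\Big\}.\tag{3}$$

By Lemma 3.1, $\mathbb E(1-\bar\lambda_i)=\Pr[\Lambda_{i,b}(f_i)>C]\le\zeta$. The average of $U_{u,v}$ over $v$ is $U$, so the same lemma gives $\mathbb E\psi_i=\Pr[\Lambda_{i,b+1}(f_i)>C]\le\zeta$.

It remains to bound the last term of (3). Round $b$ may reveal $u$. However, $\lambda_i$ depends only on $T_{\le b-1}$ and on the move of $P_i$ itself in round $b$. Given $T_{\le b-1}$, the round-$b$ moves of $L_j$ are independent of $(u,v)$. Let $\Phi(u,T_{\le b-1})$ be the expectation of the last term over these moves and over $v$, with $\Phi=0$ on transcripts of probability zero.

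For every fixed transcript, Lemma 4.7 shows that the average of $\Phi$ over a uniform $u$ is at most $|L_j|\sqrt{C/N}$. Since $z_{j-1}$ is $(B,\beta)$-hidden, the last term has expectation at most $\beta+B|L_j|\sqrt{C/N}$. Adding the three bounds proves the claim. ∎

To start the induction, note that each $f_i$ with $i\in L_1$ has marginal distribution $U$ under $\mathcal H_1$. The value $\Lambda_{i,1}(f_i)$ depends only on $w$, $f_i$, and the first move of $P_i$. It therefore has the same distribution under $\mathcal H_1$ as under $\mathcal H_0$, and Lemma 3.1 gives $\Pr_{\mathcal H_1}[A_1]\ge1-|L_1|\zeta$.

Now apply the two claims in turn, up to layer $k$. Every error parameter that arises is at most
$$\beta^*=3n\zeta+nB\sqrt{C/N}.$$
Suppose that $N\ge100n^2C^{4m+1}$. Then $\beta^*\le0.09+0.1=0.19$, and we reach a contradiction in both cases.

- Under $\mathcal H_k$, the value $z_k$ is $(B,\beta^*)$-hidden given $T_{\le b_k-1}$. A protocol that ends by round $b_k-1$ outputs it with probability at most $\beta^*+B/N<3/4$.
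- In the Boolean case $k\ge2$, and under $\mathcal H_{k-1}$ the value $z_k$ is independent of the transcript. By Claim 4.9, a protocol that ends by round $b_{k-1}$ outputs its first bit under $\mathcal H_k$ with probability at most $1/2+\beta^*<3/4$.

Hence $N<100n^2C^{4m+1}$, where $C=200\,n\,e^\varepsilon(en)^{2s\ell}$. Taking logarithms proves the theorem. ∎

### 4.2 An impossibility result for large coalitions

A coalition that holds all but one party of a layer can remove its own messages from the shuffle. The argument of Lemma 3.2 then applies to every round.

*Proof of Theorem 4.6.* Set $\eta=1/(100nr)$. Give the parties of $L_1$ the constant function $z$, and give all other parties the identity. The required output is $z$.

Fix $z$, a party $i\in L_1$, and a round $j$. Let $\mathcal C$ be the rest of $L_1$. Let $W_j$ be what is published in round $j$ after the messages of $\mathcal C$ are removed. The coalition can compute it.

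Consider the neighboring input in which $P_i$ holds the constant $0$. On this input, by (1), the distribution of $W_j$ given $(V_{\le j-1},W_1,\dots,W_{j-1})$ does not depend on $z$. Define a distribution $Q_{i,j}$ on moves as follows. Draw $W_j$ from this conditional distribution, and take $\ell$ of its messages at random, or the message of $P_i$ if the round is public. If the condition is impossible for the parties outside $\mathcal C$, fix $Q_{i,j}$ arbitrarily. Thus $Q_{i,j}$ is a function of $T_{\le j-1}$ alone.

Call a move $a$ *revealing* if $p_i(a\mid z,\tau)>CQ_{i,j}(a)$ for some history $\tau$ consistent with $V_{\le j-1}$. The revealing moves have $Q_{i,j}$-probability at most $K/C$. There are at most $K$ ways to take a move from $W_j$. So on the neighboring input, one of them is revealing with probability at most $K^2/C$. By privacy against $\mathcal C$, on the real input this probability is at most $\zeta$.

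Hence, except with probability $mr\zeta\le0.03$, no party of $L_1$ ever makes a revealing move. Let $\rho$ be the distribution of the transcript when these parties draw their moves from the distributions $Q_{i,j}$. It does not depend on $z$. As in Claim 4.8, a uniform $z$ is $(C^{mr},0.03)$-hidden given $T_{\le r}$. Correctness now forces $N\le2C^{mr}$. ∎

### 4.3 A protocol with message complexity 1

Protocol **Open** adapts the two-round protocol of [BHNS20] so that it reveals all frequent values. We use it again in Section 5.

> **Protocol Open**
>
> **Inputs:** Each of $m$ parties holds $y_i\in\mathcal Y$. The parameters are $\theta,\varepsilon$, and $\delta_0=\delta/4$. The public string defines a uniformly random function $h:\mathcal Y\to[\lceil(m+1)^2/\delta_0\rceil]$.
>
> 1. *(Public round.)* The parties run the $(\varepsilon/2,0)$-private local histogram protocol of Theorem A.1 on the values $h(y_i)$, with failure probability $\delta_0$. Let $\mathrm{est}(\cdot)$ denote the estimated counts.
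> 2. *(Shuffle round.)* If $\mathrm{est}(h(y_i))\ge\theta m/2$, party $P_i$ sends $y_i$ with probability $1/2$. In all other cases it sends $\bot$.
> 3. The estimate for $y$ is $\mathrm{est}(h(y))$ if $y$ was published, and $0$ otherwise.

**Lemma 4.10.** There is a constant $c$ for which the following holds. Let $\theta,\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and
$$m\ge c\left(\frac t\theta+\frac{\log(m/\delta)}{\varepsilon^2\theta^2}\right).$$
Then Protocol Open is $(\varepsilon,\delta)$-private against coalitions of size $t$. With probability at least $1-\delta$, it estimates the count of every $y\in\mathcal Y$ to within $\theta m$.

*Proof.* We begin with privacy. Fix a coalition $\mathcal C$, a party $P_i\notin\mathcal C$, and input vectors $\boldsymbol y,\boldsymbol y'$ that differ in entry $i$. Call the first round *good* if $h$ is injective on the at most $m+1$ values in these vectors, and all counts of hashed values in $\boldsymbol y$ are estimated to within $\theta m/8$. On input $\boldsymbol y$, this fails with probability at most $2\delta_0$.

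Condition on a good first round. Apart from its own coins, the coalition learns in the second round only how many parties outside $\mathcal C$ sent each value. These numbers are independent, and only those for $y_i$ and $y_i'$ are affected by the change of input.

Let $y$ be one of these two values. If $\mathrm{est}(h(y))<\theta m/2$, nobody sends it. Otherwise it is held by some number $m'\ge3\theta m/8-t-1\ge\theta m/4$ of parties outside $\mathcal C\cup\{P_i\}$. Its count is then $\mathrm{Bin}(m',1/2)$ on one input, and this plus a fair bit on the other. By Theorem A.2 and convexity, these distributions are $(\varepsilon/4,\delta_0)$-close. So the second rounds are $(\varepsilon/2,2\delta_0)$-close.

The first rounds are $(\varepsilon/2,0)$-close. Summing over good first rounds gives $\Pr_{\boldsymbol y}[E]\le e^\varepsilon\Pr_{\boldsymbol y'}[E]+4\delta_0$ for every event $E$.

For accuracy, after a good first round every published value has error at most $\theta m/8$. All values held by more than $\theta m$ parties are published, except with probability $2^{-\theta m}/\theta\le\delta_0$. ∎

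*Proof of Theorem 4.4.* In rounds $b_j-1$ and $b_j$, layer $j$ runs Protocol Open with $\theta=1/4$ on the values $f_i(z_{j-1})$. The other parties send $\bot$. Everyone then sets $z_j$ to the value with the largest estimate. Since $b_j-1>b_{j-1}$, the value $z_{j-1}$ is available in time. In the Boolean version, layer $k$ instead uses the last round to run the local histogram protocol on the first bits of its values.

The error probability is at most $k\delta\le1/4$. Each input is used in just one sub-protocol, whose parameters are fixed by the earlier view. Given the other inputs, the later view is a post-processing. Privacy follows from Lemma 4.10 and Theorem A.1. ∎

### 4.4 A $k$-round protocol with optimal message complexity

We combine local hashing [BS15, WBLJ17] with amplification by shuffling.

*Proof of Theorem 4.5.* It suffices to let one layer of $m=n/k$ parties reveal a common value in one round, with error $o(1)$. The layers then take turns. Let $q$ be a power of two in $(m^{\xi/2}/2,\,m^{\xi/2}]$, and let $\ell=\lceil16d/(m\log q)\rceil$. Note that $\ell=O(m^{1-\xi})$.

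For each $a\in[\ell]$, a party with value $z$ privately draws $h:\mathbb F\to[q]$ from a pairwise independent family and sends $(a,h,y)$. Here $y=h(z)$ with probability $1/2$, and otherwise $y$ is uniform in $[q]$. The output is a value $z$ that satisfies $y=h(z)$ for the largest number of messages.

For each $a$, this randomizer is $\ln(q+1)$-locally private. By Theorem A.3, the shuffled messages with tag $a$ are $(\varepsilon_1,\delta/(2\ell))$-private, where $\varepsilon_1=O(\sqrt{q\log(\ell/\delta)/m})$. By Theorem A.4, the whole round is $(\varepsilon',\delta)$-private with
$$\varepsilon'=O\big(\sqrt{\ell q/m}\cdot\log(\ell/\delta)\big)=O(n^{-\xi/4+\xi/10})\le\varepsilon.$$

Let $M=m\ell$. By Hoeffding's inequality, the common value matches at least $M/4$ messages, except with probability $e^{-M/8}$. Any other value matches each message independently with probability $1/q$. It therefore reaches $M/4$ matches with probability at most $2^Mq^{-M/4}\le q^{-M/8}$. A union bound over the $2^d\le q^{M/16}$ values completes the proof. ∎

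## 5 Completeness of the Common Element Problem

In this section the inputs are drawn independently from an unknown distribution $D$ on $\mathcal X$. Privacy is still required for all inputs.

**Definition 5.1.** A *histogram query* is a function $g:\mathcal X\to\mathcal Y$, where $\mathcal Y$ is any finite set. An answer with *tolerance* $\theta$ is a function $\hat c:\mathcal Y\to[0,1]$ such that $|\hat c(y)-\Pr_{x\sim D}[g(x)=y]|\le\theta$ for all $y$. If $\mathcal Y=\{0,1\}$, we call $g$ a *statistical query*.

A *query algorithm* is a randomized algorithm that works in stages and asks one batch of queries in each. Each stage is declared in advance to be *narrow* or *wide*, and a narrow stage may contain only statistical queries. Within the tolerance, the answers may be chosen adversarially on the basis of the queries asked so far.

The following two theorems show that wide stages correspond exactly to shuffles.

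**Theorem 5.2.** Let $\gamma\in(0,1)$, and let $\Pi$ be an $r$-round protocol that is $(\varepsilon,\delta)$-private against the analyzer, where $\delta\le\gamma/(20nr)$. There is an $r$-stage query algorithm such that:

1. Stage $j$ is wide only if round $j$ is a shuffle.
2. The number of queries and the inverse tolerance are $\mathrm{poly}(n^{s\ell+1},r,e^\varepsilon,1/\gamma)$.
3. For every $D$, the output is within statistical distance $\gamma$ of the labeled transcript of $\Pi$ on inputs from $D^n$.

**Theorem 5.3.** Consider a query algorithm with $r$ stages, $s$ of them wide, at most $q$ queries per stage, and tolerance $\theta$. Let $\varepsilon\in(0,1]$, $\delta,\gamma\in(0,1/2]$, and $t\ge0$. There is a protocol with $r+s$ rounds, shuffle complexity $s$, and message complexity 1 that runs the algorithm and, with probability at least $1-\gamma$, answers all its queries within tolerance. The protocol is $(\varepsilon,\delta)$-private against coalitions of size $t$, and the number of parties is
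$$rq\cdot O\!\left(\frac t\theta+\frac1{\varepsilon^2\theta^2}\log\frac{rq}{\varepsilon\theta\delta\gamma}\right).$$

A *statistical task* specifies a set of acceptable outputs for each $D$ in some family. Applying the two theorems in succession gives a normal form.

**Corollary 5.4.** Fix $r,\ell,\varepsilon$, and $\gamma$. Suppose an $n$-party protocol with these parameters and $s$ shuffles solves a statistical task with probability $p$, and is $(\varepsilon,\gamma/(20nr))$-private against the analyzer. Then for all $\varepsilon',\delta'>0$ and $t$, the task is solved with probability at least $p-2\gamma$ by a protocol that:

- has $\mathrm{poly}(n,t,1/\varepsilon',\log(1/\delta'))$ parties, $r+s$ rounds, $s$ shuffles, and message complexity 1;
- is $(\varepsilon',\delta')$-private against coalitions of size $t$;
- uses the shuffle only inside Protocol Open.

### 5.1 From protocols to queries

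*Proof of Theorem 5.2.* We describe an ideal sampler of the transcript, which knows $D$. We show that at each step it almost always selects a frequent value of a known function, and that in public rounds this value lies in a short known list. We then imitate the sampler with queries.

Set $\eta=\gamma/(20nr)$, so that $\zeta\le3\eta$, and let $\Gamma=2C/\eta$. For $p>0$, let $\langle p\rangle$ be $p$ rounded down to an integer power of $1+\eta$. Let $\langle0\rangle=0$.

**The ideal sampler.** The sampler keeps the transcript so far and a number $\pi_i$ for each party, initially $1$. In round $j$ it does the following independently for each $i$, writing $\tau=\tau_i^{j-1}$.

1. For each possible move $a$, draw an independent exponential variable $E_a$ of mean 1. For each $x$, let $a(x)$ be the move that minimizes $E_a/p_i(a\mid x,\tau)$. Define
$$g(x)=\big(\langle p_i(\tau\mid x)\rangle,\ a(x),\ \langle p_i(\tau a(x)\mid x)\rangle\big).$$
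2. Draw a fresh $x$ from the distribution $D(x)\Lambda_{i,j-1}(x)$, and select the triple $g(x)=(\pi,a,\pi')$.
3. Append $a$ to the history of $P_i$, and set $\pi_i=\pi'$.

For each fixed $x$, the move $a(x)$ has distribution $p_i(\cdot\mid x,\tau)$, and the minimum in Step 1 is exponential with mean 1. In the real protocol, given $T_{\le j-1}$, the inputs are independent and have the distributions used in Step 2. By induction on $j$, the sampler produces a correctly distributed transcript.

Moreover, $(T_{\le j-1},x,a)$ has the same distribution as the real transcript, input of $P_i$, and next move of $P_i$. Lemmas 3.1 and 3.2 therefore apply to it.

**The selected triple lies in a short list.** Define a distribution $R$ on moves. In a public round, let $R$ be the distribution $Q_i$ of Lemma 3.2 for the single round $j$. In a shuffle round, let $R(a)=p_i(\tau a\mid D)/p_i(\tau\mid D)$. Let $\mathcal L$ be the set of triples $(\pi,a,\pi')$ in which $\pi,\pi'$ are integer powers of $1+\eta$ and
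$$E_a\le\Gamma^2R(a),\qquad \frac\pi{\pi_i}\in[\Gamma^{-1},\Gamma],\qquad\frac{\pi'}{\pi R(a)}\in[\Gamma^{-1},\Gamma].$$
Here $\pi_i$ is the value before the update. The list is fixed before $x$ is drawn. In a public round it can be computed without knowing $D$.

Consider the following events, where $a=a(x)$.

- (a) $\Lambda_{i,j-1}$ lies in $[\eta,C]$ both at $x$ and at the sample drawn for $P_i$ in the previous round. By Lemma 3.1, this fails with probability at most $8\eta$. It implies $\pi/\pi_i\in[\Gamma^{-1},\Gamma]$. (For $j=1$ we have $\Lambda_{i,0}\equiv1$ and $\pi=\pi_i=1$.)
- (b) The ratio $p_i(a\mid x,\tau)/R(a)$ lies in $[\eta,C/\eta]$. The lower bound fails with probability at most $\eta$, because $R$ is a distribution. In a public round the upper bound follows from Lemma 3.2. In a shuffle round the ratio equals $\Lambda_{i,j}(x)/\Lambda_{i,j-1}(x)$, and the upper bound follows from (a) and Lemma 3.1. The additional failure probability is at most $4\eta$. This event implies $\pi'/(\pi R(a))\in[\Gamma^{-1},\Gamma]$.
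- (c) $E_a\le p_i(a\mid x,\tau)/\eta$. This fails with probability at most $\eta$. With (b), it implies $E_a\le\Gamma^2R(a)$.
- (d) $|\mathcal L|\le J$, where $J=(\Gamma^2/\eta)(2\log_{1+\eta}\Gamma+1)^2$. The expected number of moves $a'$ with $E_{a'}\le\Gamma^2R(a')$ is at most $\Gamma^2$. By Markov's inequality, this fails with probability at most $\eta$.

All four events hold except with probability $14\eta$, and then $g(x)\in\mathcal L$.

**The selected triple is frequent.** Let $c(y)=\Pr_{x'\sim D}[g(x')=y]$ and $\theta_0=\eta/(CJ)$. Call a triple $y$ *good* if $|\mathcal L|\le J$, $y\in\mathcal L$, and $c(y)\ge\theta_0$.

Condition on everything before Step 2. For each $y$, the probability that $g(x)=y$ and $\Lambda_{i,j-1}(x)\le C$ is at most $C\cdot c(y)$. So the probability that (a)–(d) hold but $c(g(x))<\theta_0$ is at most $CJ\theta_0=\eta$. Each step therefore selects a good triple, except with probability $15\eta$.

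**The query algorithm.** The algorithm performs Steps 1 and 3 as above, and replaces Step 2 by queries of tolerance $\theta=\eta\theta_0$.

- In a shuffle round it asks the histogram query $g$.
- In a public round it computes $\mathcal L$ and aborts if $|\mathcal L|>J$. Otherwise it asks the statistical query $\mathbf 1[g(x)=y]$ for each $y\in\mathcal L$.

The queries for all $n$ parties form one batch. Let $Y$ be the set of triples that receive an estimate $\hat c(y)\ge\theta_0/2$. The algorithm selects $y=(\pi,a,\pi')\in Y$ with probability proportional to $\pi\hat c(y)$, and aborts if the total weight is zero. It asks at most $nrJ$ queries, and both $J$ and $1/\theta$ are polynomial in $C$. This gives items 1 and 2.

For item 3, suppose that the algorithm and the sampler are in the same state and use the same variables $E_a$. Every good triple is in $Y$. Every $y\in Y$ satisfies $|c(y)-\hat c(y)|\le2\eta\hat c(y)$, so
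$$\sum_{y\in Y}\pi\hat c(y)\le\frac1{1-2\eta}\sum_y\pi c(y)\le\frac{p_i(\tau\mid D)}{1-2\eta}.$$
Thus the algorithm selects a given good triple with probability at least
$$\frac{1-2\eta}{1+2\eta}\cdot\frac{\pi c(y)}{p_i(\tau\mid D)}.$$
The sampler selects it with probability at most $(1+\eta)\pi c(y)/p_i(\tau\mid D)$. The ratio of these bounds is at least $1-5\eta$.

We can therefore couple the two processes so that, as long as they agree, the algorithm copies each good selection of the sampler with probability at least $1-5\eta$. There are $nr$ steps, so they diverge with probability at most $nr(15\eta+5\eta)=\gamma$. ∎

### 5.2 From queries to protocols

*Proof of Theorem 5.3.* The coins of the algorithm are taken from the public string, so everyone can compute its queries. Divide the parties into $rq$ groups of equal size $m$, and assign a fresh group to each query $g$.

In a narrow stage, the group runs the local histogram protocol on the bits $g(x_i)$. In a wide stage, it runs Protocol Open on the values $g(x_i)$, with accuracy parameter $\theta/2$. In both cases the failure parameter is $\min\{\delta,\gamma/(2rq)\}$. The groups of a stage run in parallel and tag their messages with the group number. Idle parties send $\bot$. The answer is the vector of estimated counts, divided by $m$ and truncated to $[0,1]$.

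The inputs of a group are independent of its query. By Theorem A.5, all empirical frequencies are within $\theta/2$ of the true ones, except with probability $2e^{-m\theta^2/8}\le\gamma/(2rq)$. Lemma 4.10, Theorem A.1, and a union bound give the claimed accuracy. Each input is used in one sub-protocol, so privacy follows as in Theorem 4.4. ∎

**Remark 5.5.** The $s$ additional rounds in Theorem 5.3 cannot be saved in general. Let a sample be a pair $(j,f)$, where $j\in[k]$ is uniform and $f\sim U_{z_{j-1},z_j}$. Then $k$ wide stages, each with one query of tolerance $1/(3k)$, find $z_k$.

Now take any protocol for this task. By averaging, it succeeds on $\mathcal H_k$ for some fixed assignment of parties to layers, and this is all that the proof of Theorem 4.3 uses. So if $\delta\le1/(100n)$ and the parameters $n,\ell,\varepsilon$ do not grow with $d$, the protocol needs $2k$ rounds.

## References

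[AFN+26] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

[BC20] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.

[BCJM21] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.

[BEGI25] N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: statistical additive randomized encodings for all functions. Cryptology ePrint Archive 2025/1442.

[BEM+17] A. Bittau et al. Prochlo: strong privacy for analytics in the crowd. SOSP 2017.

[BGH+23] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.

[BHNS20] A. Beimel, I. Haitner, K. Nissim, U. Stemmer. On the round complexity of the shuffle model. TCC 2020. arXiv:2009.13510.

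[BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO 2008.

[BS15] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC 2015.

[CGKM21] L. Chen, B. Ghazi, R. Kumar, P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021. arXiv:2009.09604.

[CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

[CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.

[DKM+06] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.

[DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[EFM+19] Ú. Erlingsson et al. Amplification by shuffling: from local to central differential privacy via anonymity. SODA 2019.

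[FMT21] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.

[GGK+21] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.

[IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.

[JMR20] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA 2020.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[LE18] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

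[NW93] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[NY21] K. Nissim, C. Yan. The sample complexity of distribution-free parity learning in the robust shuffle model. arXiv:2103.15690, 2021.

[RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

[WBLJ17] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security 2017.

## A Tools from Differential Privacy and Probability

**Theorem A.1 (Local histograms [BS15]; see also [BHNS20, Appendix B]).** Let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, and let $m$ parties hold elements of a finite set $\mathcal Y$. There is a one-round $(\varepsilon,0)$-private local protocol that, with probability at least $1-\beta$, estimates all counts to within $O(\varepsilon^{-1}\sqrt{m\log(|\mathcal Y|/\beta)})$.

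**Theorem A.2 (Binomial noise [DKM+06]).** There is a constant $c$ such that for $\varepsilon,\delta\in(0,1]$ and $m\ge c\,\varepsilon^{-2}\log(2/\delta)$, the distributions $\mathrm{Bin}(m,1/2)$ and $1+\mathrm{Bin}(m,1/2)$ are $(\varepsilon,\delta)$-close.

**Theorem A.3 (Amplification by shuffling [FMT21]).** Suppose $m$ parties apply the same $\varepsilon_0$-private local randomizer, where $e^{\varepsilon_0}\le m/(16\ln(2/\delta))$. The multiset of their outputs is $\big(O(\sqrt{e^{\varepsilon_0}\ln(4/\delta)/m}),\delta\big)$-differentially private.

**Theorem A.4 (Composition [DRV10]).** Let $\varepsilon_1\le1$ and $\delta'\in(0,1)$. The composition of $\ell$ mechanisms, each $(\varepsilon_1,\delta_1)$-differentially private, is $\big(\varepsilon_1\sqrt{2\ell\ln(1/\delta')}+2\ell\varepsilon_1^2,\ \ell\delta_1+\delta'\big)$-differentially private.

**Theorem A.5 (Dvoretzky–Kiefer–Wolfowitz inequality [Mas90]).** For $m$ independent samples from a distribution on the reals, the empirical distribution function is everywhere within $\alpha$ of the true one, except with probability $2e^{-2m\alpha^2}$. In that case, the empirical frequency of every point is within $2\alpha$ of its probability.
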